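# Wasserstein-Fréchet integration with a prescribed marginal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional distributions of a response $Y\in\mathbb R^d$ given a covariate can be averaged in two ways. Their mixture is the marginal distribution $\mu$ of $Y$, and their 2-Wasserstein barycenter is the Wasserstein-Fréchet integral, which is dominated by $\mu$ in convex order. We determine all $\mu$ with finite second moments for which this is the only constraint, so that every dominated distribution is a Wasserstein-Fréchet integral for some covariate. This happens exactly when the support of $\mu$ lies on a line, is isometric to a finite set of values in $L^2$ of a Brownian motion or a Brownian bridge, or is one of three planar configurations: the vertices of a rectangle, of a non-obtuse triangle with the foot of an altitude, or of a square with its center. If the integral is required to be unique, only the line remains. If $\mu$ gives no mass to any line, the attainable integrals are nowhere dense among the dominated distributions. For a centered nondegenerate Gaussian marginal, every dominated distribution nevertheless becomes attainable after shrinking by the factor $\{e(d+1)\}^{-1/2}$.

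**MSC2020 subject classifications:** Primary 60E15, 49Q22; secondary 62H05, 52B11.

**Keywords and phrases:** conditional distribution, convex order, Fréchet integral, martingale coupling, random utility model, Strassen's theorem, Wasserstein barycenter.

## 1. Introduction and preliminaries

The mean of a random element of a metric space, in the sense of Fréchet (1948), depends on the metric. Gajardo, Müller and Zhou (2025) applied this observation to the conditional distributions $\mu_x$ of a response $Y$ given a covariate $X=x$. Under the $L^2$ metric between densities, the Fréchet mean of $\mu_X$ is the ordinary marginal distribution $\mu$ of $Y$. Under the 2-Wasserstein metric $d_{\mathcal W}$ one obtains instead a *Wasserstein-Fréchet integral*,

$$\nu\in\operatorname*{argmin}_{\omega\in\mathcal P_2(\mathbb R^d)}E\,d_{\mathcal W}^2(\mu_X,\omega).\tag{1}$$

This barycenter describes the variation that remains in $Y$ once the effect of $X$ has been removed.

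The two averages can look very different. In the data examples of Gajardo, Müller and Zhou (2025), a bimodal marginal comes with a unimodal integral, and a ridge-shaped bivariate marginal comes with a nearly Gaussian one. This raises the question of how much the marginal says about the integral. Denote by $\mathcal I(\mu)$ the set of all solutions of (1) as $(X,Y)$ ranges over all pairs with $Y\sim\mu$.

One restriction is known. Write $\nu\le_{\rm cx}\mu$ if $\int f\,d\nu\le\int f\,d\mu$ for all convex $f$, and put $\mathcal C(\mu)=\{\nu:\nu\le_{\rm cx}\mu\}$. Jensen's inequality for barycenters (Agueh and Carlier, 2011; Kim and Pass, 2017) gives $\mathcal I(\mu)\subset\mathcal C(\mu)$. For the regression function the corresponding inclusion is an equality: by the theorem of Strassen (1965), the possible distributions of $E(Y\mid X)$ are exactly the members of $\mathcal C(\mu)$, in every dimension. We ask when the same is true of the Wasserstein-Fréchet integral, and call $\mu$ *saturated* if

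$$\mathcal I(\mu)=\mathcal C(\mu).$$

Our main result lists all saturated distributions, with no assumption beyond finite second moments. Saturation turns out to depend only on the support. Apart from the subsets of a line, there are two families of simplices, which exist in every dimension, and three planar families.

The scalar case follows quickly from the stochastically monotone martingale kernels of Kellerer (1972), and we claim no novelty for it. A related monotonicity theorem of Gutmann et al. (1991) underlies the equivalence of Bayesian and dominant strategy mechanisms in Gershkov et al. (2013), who also give counterexamples for multidimensional types. Gozlan and Juillet (2020) combine convex order with gradients of convex functions in another way, through a deterministic gradient map followed by a martingale. In (1) the martingale itself has to consist of random gradient maps. We are not aware of an earlier study of saturation for $d\ge2$.

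The proofs borrow several ideas. Infinite supports are tested with fusions in the sense of Elton and Hill (1992). For finite supports the problem leads to random utility models with linear choice probabilities. Jaffe and Weyl (2010) showed that smooth models of this kind do not exist beyond two alternatives, and Armstrong and Vickers (2015) characterized discrete choice demand by a distribution function condition of the type used in Lemma A.6. Our constructions for simplices are versions of the linear and circular cities of Hotelling (1929) and Salop (1979). The correspondence between simplices and electrical networks is due to Fiedler (2011).

Section 2 contains the necessary condition and the scalar case. The classification is stated in Section 3, along with its consequences for categorical responses. Section 4 treats uniqueness and the size of $\mathcal I(\mu)$, and Section 5 discusses what remains open. All proofs are in the Appendix.

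We use the following notation. The space $\mathcal P_2(\mathbb R^d)$ consists of the probability measures with finite second moments, $\mu$ always belongs to it, and $S$ is the support of $\mu$. Covariates take values in a Polish space. Since (1) involves only the law of the random measure $\mu_X$, uniform covariates on $[0,1]$ would give the same set $\mathcal I(\mu)$. Closed and open segments are written $[b,c]$ and $(b,c)$, open balls $B(b,r)$, and coordinate vectors $e_j$. Polygons and simplices are nondegenerate and are identified with their vertex sets.

## 2. Wasserstein-Fréchet integrals and convex order

It is convenient to view (1) as a prediction problem, as is done in fair regression (Chzhen et al., 2020). Call $(X,Y,Z)$ an *optimal triple* if $Z$ minimizes $E|Y-Z|^2$ among all square integrable random vectors that are independent of $X$, where extensions of the probability space are allowed.

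**Proposition 1.** *The solutions of (1) are the distributions of $Z$ in optimal triples. In an optimal triple $E(Y\mid Z)=Z$, and for almost every $x$ the support $\Gamma_x$ of the conditional distribution of $(Z,Y)$ given $X=x$ is cyclically monotone. In particular, $\mathcal I(\mu)\subset\mathcal C(\mu)$.*

Projecting $Z$ onto the closed convex hull of $S$ does not increase $E|Y-Z|^2$. Hence $\mathcal I(\mu)$ is unchanged if $\mathbb R^d$ is replaced by the affine hull of $S$.

**Proposition 2.** *If $S$ lies on a line, then every $\nu\in\mathcal C(\mu)$ is the unique solution of (1) for some pair $(X,Y)$ with $Y\sim\mu$.*

For a scalar response, the marginal therefore imposes nothing beyond convex order. The situation changes in the plane.

**Example 1.** Let $\mu$ be the standard normal distribution on $\mathbb R^2$. Form $\nu$ by moving all the mass of the ellipse $\{y_1^2/9+y_2^2\le1\}$ to the origin. Then $\nu\le_{\rm cx}\mu$. A martingale coupling must leave the point $a=(3/2,1)$ in place and must send mass from the origin to the vicinity of $y=(3,0)$. Since $\langle y-a,0-a\rangle=-5/4<0$, these two requirements are incompatible with monotonicity, and $\nu\notin\mathcal I(\mu)$. The details are in Lemma A.2.

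## 3. Classification of saturated marginal distributions

### 3.1. Brownian simplices

We call $\{a_1,\dots,a_n\}\subset\mathbb R^d$ a *Brownian simplex* if, for some numbering, there are $t_1<\dots<t_n$ and $0\le\kappa<1/(t_n-t_1)$ such that

$$|a_i-a_j|^2=|t_i-t_j|-\kappa|t_i-t_j|^2 .\tag{2}$$

These are the squared $L^2$ distances of a Brownian motion when $\kappa=0$, and of a Brownian bridge of length $1/\kappa$ when $\kappa>0$. In geometry the two families appear as orthoschemes and acutely cyclic simplices (Fiedler, 2011). Polarization gives, for $i\le j$ and $k\le l$,

$$\langle a_j-a_i,a_l-a_k\rangle=\operatorname{length}\big([t_i,t_j]\cap[t_k,t_l]\big)-\kappa(t_j-t_i)(t_l-t_k).\tag{3}$$

The Gram matrix of the consecutive edges is thus positive definite, so the points are affinely independent. If $\kappa>0$, every triangle in the simplex is acute. If $\kappa=0$, every triangle has a right angle, located at the vertex with the middle time.

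### 3.2. Main result

**Theorem 3.1.** *A distribution $\mu\in\mathcal P_2(\mathbb R^d)$ is saturated if and only if its support is one of the following:*

1. *a subset of a line;*
2. *a Brownian simplex;*
3. *the vertices of a rectangle;*
4. *the vertices of a triangle without an obtuse angle, together with the foot of one altitude;*
5. *the vertices of a square, together with its center.*

The Brownian simplices arise as follows. If $\mu$ is saturated and $S$ is a simplex, the barycentric coordinates of $S$ must be the choice probabilities of a random utility model. Join two vertices by an edge when their opposite facets are not orthogonal. Near the facet opposite a vertex, the probability of choosing that vertex has the form of the lower Fréchet-Hoeffding bound, in as many variables as the vertex has neighbors. That bound is a distribution function only in dimensions one and two (Nelsen, 2006). The graph is therefore a path or a cycle, and these two cases give $\kappa=0$ and $\kappa>0$.

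**Example 2.** Consider a nominal response with $K\ge2$ categories of positive probability. With indicator coding $S=\{e_1,\dots,e_K\}$, or with reference coding $S=\{0,e_1,\dots,e_{K-1}\}$, the marginal is saturated if and only if $K\le3$.

**Example 3.** For an ordinal response, the cumulative coding $a_j=e_1+\dots+e_j$ satisfies (2) with $t_j=j$ and $\kappa=0$. For cyclically ordered categories, such as the days of the week, the coding $a_j=e_1+\dots+e_j-(j/K)(e_1+\dots+e_K)$ satisfies (2) with $\kappa=1/K$. In both cases every marginal is saturated, for all $K$.

**Example 4.** Every distribution of two binary outcomes is saturated. No distribution of three binary outcomes with eight positive cell probabilities is saturated.

## 4. Uniqueness and the size of the attainable set

The minimizer in (1) need not be unique, and cases 2–5 of Theorem 3.1 depend on this.

**Theorem 4.1.** *Let $\mu\in\mathcal P_2(\mathbb R^d)$. Every $\nu\in\mathcal C(\mu)$ is the unique solution of (1) for some pair $(X,Y)$ with $Y\sim\mu$ if and only if $S$ lies on a line.*

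For continuous multivariate responses, the behavior in Example 1 is typical.

**Theorem 4.2.** *Let $d\ge2$ and suppose that $\mu\in\mathcal P_2(\mathbb R^d)$ gives mass zero to every line. Then $\mathcal I(\mu)$ is closed and nowhere dense in $(\mathcal C(\mu),d_{\mathcal W})$.*

For a Gaussian marginal, the additional constraints can be met by a change of scale.

**Theorem 4.3.** *Let $\mu$ be a centered nondegenerate Gaussian distribution on $\mathbb R^d$, and let the distribution of $Z$ belong to $\mathcal C(\mu)$. Then the distribution of $\rho Z$ belongs to $\mathcal I(\mu)$ for all $0<\rho\le\{e(d+1)\}^{-1/2}$.*

## 5. Discussion

For a scalar response with a given marginal, the regression function and the Wasserstein-Fréchet integral range over the same set of distributions. Theorem 3.1 shows exactly how far this extends to vector responses. Off the line it requires a finite support, and for categorical data it depends on how the categories are coded.

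We have not given an explicit description of $\mathcal I(\mu)$ when $\mu$ is not saturated. We also do not know whether the order $d^{-1/2}$ in Theorem 4.3 is optimal, or whether a factor independent of the dimension suffices.

## Appendix A: Proofs and auxiliary results

### A.1. Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let $Z\sim\omega$ be independent of $X$. Given $X=x$, the pair $(Z,Y)$ is a coupling of $\omega$ and $\mu_x$. Therefore $E|Y-Z|^2\ge E\,d_{\mathcal W}^2(\mu_X,\omega)$, with equality exactly when almost all of these couplings are optimal. Equality can be achieved for every $\omega$, because optimal couplings can be selected measurably (Villani, 2009, Corollary 5.22). This proves the first claim. Optimal couplings have cyclically monotone supports (Villani, 2009, Theorem 5.10).

Finally, $Z'=E(Y\mid Z)$ is independent of $X$ and satisfies $E|Y-Z|^2=E|Y-Z'|^2+E|Z'-Z|^2$. Hence $Z'=Z$ in an optimal triple, and Jensen's inequality gives the convex order. □

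*Proof of Proposition 2.* We may take $d=1$. We use the following result of Kellerer (1972); see also Beiglböck, Huesmann and Stebegg (2016, Lemma 3.3). If $\nu\le_{\rm cx}\mu$ on $\mathbb R$, there is a Markov kernel $K$ with $\int K_z\,\nu(dz)=\mu$ such that, for $z$ in a set of full $\nu$-measure, $K_z$ has mean $z$ and is stochastically nondecreasing in $z$.

Let $T_x(z)$ be the $x$-quantile of $K_z$ and let $Q$ be the quantile function of $\nu$. For independent uniform variables $X$ and $U$, put $Y=T_X(Q(U))$. Then $Y\sim\mu$. By monotonicity, $\mu_x$ has the quantile function $t\mapsto T_x(Q(t))$ almost everywhere. Since $d_{\mathcal W}$ is the $L^2$ distance between quantile functions, (1) has a unique solution, and its quantile function is $\int_0^1T_x(Q(t))\,dx=Q(t)$. □

### A.2. Proof of sufficiency in Theorem 3.1

The first lemma is a version of the optimality criterion of Agueh and Carlier (2011) and Bigot and Klein (2018).

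**Lemma A.1.** *Let $\Delta$ be closed and convex. Let $T_x:\Delta\to\Delta$ be jointly measurable, with $|T_x(z)|\le R(x)(1+|z|)$ and $ER(X)^2<\infty$. Suppose that*

(T1) *for each $x$ there is $\phi_x:\Delta\to\mathbb R$ with $\phi_x(z')\ge\phi_x(z)+\langle T_x(z),z'-z\rangle$ for all $z,z'\in\Delta$;*

(T2) *$ET_X(z)=z$ for all $z\in\Delta$.*

*Then $(X,T_X(Z),Z)$ is an optimal triple for every square integrable $Z$ with values in $\Delta$ that is independent of $X$.*

*Proof.* Fix $z_0\in\Delta$ and normalize $\phi_x(z_0)=|z_0|^2/2$. By (T1),

$$\phi_x(z)=\phi_x(z_0)+\int_0^1\langle T_x(z_0+t(z-z_0)),z-z_0\rangle\,dt,$$

so (T2) gives $E\phi_X(z)=|z|^2/2$. Put $Y=T_X(Z)$ and let $Z'$ be a competitor, which we may assume to lie in $\Delta$. Then

$$E\langle Y,Z'-Z\rangle\le E\phi_X(Z')-E\phi_X(Z)=\tfrac12\big(E|Z'|^2-E|Z|^2\big),$$

which is equivalent to $E|Y-Z|^2\le E|Y-Z'|^2$. □

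*Proof of sufficiency.* Case 1 is Proposition 2. In the other cases put $\Delta=\operatorname{conv}S$, and consider the triangulations $\tau$ of $\Delta$ whose vertices form a subset of $S$. For $z\in\Delta$, let $K^\tau_z$ be the distribution with mean $z$ on the vertices of a cell that contains $z$. For each $\tau$ we construct maps $T_x$ that satisfy (T1) and have $T_U(z)\sim K^\tau_z$, where $U$ is uniform on $[0,1)$.

*Brownian simplices.* Let $\lambda_1,\dots,\lambda_n$ be the barycentric coordinates. If $\kappa>0$, extend the indices to $\mathbb Z$ by $a_{i+n}=a_i$, $\lambda_{i+n}=\lambda_i$ and $t_{i+n}=t_i+1/\kappa$. Then (2) and (3) remain valid for the indices $1,\dots,n+1$. With $r_i=t_{i+1}-t_i$, formula (3) gives

$$s_i(z):=1-\frac{\langle a_{i+1}-a_i,z-a_1\rangle}{r_i}=\sum_{j=1}^i\lambda_j(z)+\kappa\sum_{j=1}^n\lambda_j(z)(t_j-t_1)$$

for $1\le i<n$, and also for $i=n$ when $\kappa>0$. Set $s_0=0$ and $s_n=1$ if $\kappa=0$, and $s_{i+n}=s_i+1$ if $\kappa>0$. In both cases $s_i-s_{i-1}=\lambda_i\ge0$ on $\Delta$.

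Put $T_x(z)=a_i$ when $s_{i-1}(z)\le x<s_i(z)$. Then $P(T_U(z)=a_i)=\lambda_i(z)$. Define affine functions by $V_1(z)=\langle a_1,z\rangle$ and $V_{i+1}(z)-V_i(z)=r_i(x-s_i(z))$. We have $\nabla V_i=a_i$, and for $z\in\Delta$ the sequence $V_i(z)$ is largest at the index selected by $T_x(z)$. Thus (T1) holds with $\phi_x=\max_iV_i$. This also covers every non-obtuse triangle, which is a Brownian simplex by the last paragraph of the proof of Lemma A.6.

*A rectangle cut along a diagonal.* Take the vertices to be $\{0,\alpha_1\}\times\{0,\alpha_2\}$, with the diagonal through the origin. Let the $k$th coordinate of $T_x(z)$ be $\alpha_k1\{z_k/\alpha_k>x\}$.

*The triangulation through the foot or the center in cases 4 and 5.* Place this point at the origin and the other points on the coordinate axes. If $z_k\ne0$, let $\alpha_ke_k$ be the point of $S$ for which $\alpha_k$ has the sign of $z_k$. Let the $k$th coordinate of $T_x(z)$ be $\alpha_k1\{z_k/\alpha_k>x_k\}$, where $x_1=x$ and $x_2=1-x$, and let it be $0$ if $z_k=0$. At most one coordinate is nonzero, because $z_1/\alpha_1+z_2/\alpha_2\le1$ on $\Delta$.

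In the last two constructions $T_U(z)\sim K_z^\tau$. Each coordinate of $T_x$ is a nondecreasing function of the same coordinate of $z$, which gives (T1). These constructions cover all triangulations in cases 2–5.

Now let $\nu\le_{\rm cx}\mu$ and put $\mu^\tau=\int K^\tau_z\,\nu(dz)$. For a dense set of functions $g:S\to\mathbb R$, the largest convex minorant $\check g$ of $g$ on $\Delta$ has the form $\check g(z)=\int g\,dK_z^\tau$ for some $\tau$. This is the standard fact that generic heights induce a triangulation (De Loera, Rambau and Santos, 2010). For such $g$,

$$\int g\,d\mu\ge\int\check g\,d\mu\ge\int\check g\,d\nu=\int g\,d\mu^\tau .$$

By continuity, $\int g\,d\mu\ge\min_\tau\int g\,d\mu^\tau$ for all $g$. By separation, $\mu$ is a convex combination of the $\mu^\tau$. Choose $\tau$ at random with the corresponding weights, and apply Lemma A.1 with $X=(\tau,U)$ and $Z\sim\nu$. □

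### A.3. Proof of necessity when the support is infinite

**Lemma A.2.** *Let $C$ be a compact convex set with nonempty interior, all of whose boundary points are extreme. Let $\sigma\ne0$ be a measure with $\mu|_{\operatorname{int}C}\le\sigma\le\mu|_C$, and let $z$ be its center of mass. Then $\nu=\mu-\sigma+\sigma(C)\delta_z$ belongs to $\mathcal C(\mu)$. If $\nu\in\mathcal I(\mu)$, then*

$$\langle y-a,z-a\rangle\ge0\qquad\text{for all }y\in\operatorname{supp}\sigma,\ a\in S\setminus C.$$

*Proof.* The first claim is Jensen's inequality. If $z\in\partial C$, then $\sigma$ is concentrated at $z$ and the second claim is trivial. So let $z\in\operatorname{int}C$, and take an optimal triple with $Y\sim\mu$ and $Z\sim\nu$. With $h_C$ the support function of $C$, put

$$f(y)=\int_{|u|=1}\big(\langle u,y\rangle-h_C(u)\big)_+^2\,du .$$

This function is convex and differentiable, has quadratic growth, and vanishes exactly on $C$. Let $D(y,w)=f(y)-f(w)-\langle\nabla f(w),y-w\rangle\ge0$. If $w\in C$, then $D(y,w)=f(y)$. If $w\notin C$ and $y\neq w$, then $D(y,w)>0$, because the directions $u$ with $\langle u,w\rangle>h_C(u)$ and $\langle u,y-w\rangle\ne0$ have positive measure.

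Since $Ef(Y)=Ef(Z)$ and $E(Y\mid Z)=Z$, we have $ED(Y,Z)=0$. Hence $Y=Z$ on $\{Z\notin C\}$ and $Y\in C$ on $\{Z\in C\}$. Extremality then gives $Y=Z$ on $\{Z\in\partial C\}$. So $Y=Z$ on $\{Z\ne z\}$, and consequently $P(Y\in\cdot\,,Z=z)=\sigma$.

Let $a\in S\setminus C$. As $Z$ is independent of $X$ and $\nu=\mu$ outside $C$, we have $(a,a)\in\Gamma_x$ for almost every $x$. Monotonicity of $\Gamma_x$ yields $\langle Y-a,Z-a\rangle\ge0$ almost surely. Restricting to $\{Z=z\}$ completes the proof. □

**Lemma A.3.** *If $\mu$ is saturated and $S$ does not lie on a line, then $S$ is finite.*

*Proof.* We first establish two facts about distinct points $b,c\in S$.

(i) There is $w\in(b,c]$ such that $\langle b-a,w-a\rangle\ge0$ for all $a\in S\setminus[b,c]$.

(ii) If $(b,c)\cap S=\emptyset$, then $\langle b-a,c-a\rangle\ge0$ for all $a\in S$.

The ellipsoids $C_\varepsilon=\{y:|y-b|+|y-c|\le|b-c|+\varepsilon\}$ contain $[b,c]$ in their interiors and decrease to it as $\varepsilon\downarrow0$. Apply Lemma A.2 to $\mu|_{C_\varepsilon}$ and pass to a subsequence along which the centers of mass converge. The limit $z\in[b,c]$ satisfies $\langle b-a,z-a\rangle\ge0$ and $\langle c-a,z-a\rangle\ge0$ for all $a\in S\setminus[b,c]$. This gives (i), with $w=z$ if $z\ne b$ and $w=c$ otherwise.

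For (ii), fix $a\in S\setminus\{b,c\}$ and $0<\rho<|b-c|/2$. For small $\varepsilon$ we have $a\notin C_\varepsilon$ and $S\cap C_\varepsilon\subset B(b,\rho)\cup B(c,\rho)$. Split $\mu|_{C_\varepsilon}=\sigma_b+\sigma_c$ accordingly. For small $\eta>0$, choose a radius $r>\rho$ and a measure $\sigma_\eta$ of mass $\eta$ with

$$\sigma_b|_{B(c,r)}\le\sigma_\eta\le\sigma_b|_{\bar B(c,r)}.$$

Apply Lemma A.2 with $C=C_\varepsilon\cap\bar B(c,r)$ and $\sigma=\sigma_c+\sigma_\eta$. For small $\eta$, it gives $\langle y-a,z-a\rangle\ge0$ for some $y,z$ with $|y-b|\le\rho$ and $|z-c|\le2\rho$. Letting $\rho\downarrow0$ proves (ii).

Suppose that $S$ has an accumulation point $b$. Choose $b_k\in S\setminus\{b\}$ with $b_k\to b$ and $(b_k-b)/|b_k-b|\to u$. Let $c\in S$ satisfy $\langle c-b,u\rangle>0$, and take $w$ from (i). For large $k$ we have $\langle b-b_k,w-b_k\rangle<0$, so $b_k\in[b,c]$. Therefore

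$$S\cap\{y:\langle y-b,u\rangle>0\}\subset b+\mathbb R_+u .\tag{4}$$

In particular, the $b_k$ eventually lie on this ray. Pick two of them, $b'$ and $c$, with $b'\in(b,c)$, and pick $a\in S$ off the line $b+\mathbb Ru$. By (4), all points $y\in S\cap(c,a]$ satisfy $\langle y-b,u\rangle\le0$. Hence one of them, say $a'$, is nearest to $c$. Then $(c,a')\cap S=\emptyset$, while $\langle c-b',a'-b'\rangle<0$. This contradicts (ii).

Thus $S$ has finitely many points in each bounded set. Fix $c\in S$, and let $V$ be the set of $v\in S\setminus\{c\}$ with $(c,v)\cap S=\emptyset$. By (ii),

$$\langle v-c,v'-c\rangle\le|v-c|^2\qquad\text{for }v,v'\in V.$$

If $V$ were infinite, it would contain a sequence $v_k$ with $|v_k|\to\infty$ and converging directions $(v_k-c)/|v_k-c|$. For a large fixed $k$ we would get $\langle v_k-c,v_l-c\rangle\to\infty$ as $l\to\infty$, which is impossible. So $S$ is covered by finitely many rays from each of its points. If $S$ were infinite, some line would contain infinitely many of its points, and these would lie on infinitely many rays from a point of $S$ off that line. □

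### A.4. Proof of necessity when the support is finite

Let $\mathcal I_1(\mu)$ be the set of distributions that are the unique solution of (1) for some pair with $Y\sim\mu$.

**Lemma A.4.** *Let $H$ be an open half-space with $\mu(\partial H)=0$ and $p=\mu(H)\in(0,1)$. Let $\nu_1\le_{\rm cx}\mu(\cdot\mid H)$ and $\nu_0\le_{\rm cx}\mu(\cdot\mid H^c)$. If $p\nu_1+(1-p)\nu_0\in\mathcal I(\mu)$, then $\nu_1\in\mathcal I(\mu(\cdot\mid H))$. The same holds with $\mathcal I_1$ in place of $\mathcal I$.*

*Proof.* Write $H=\{\ell>0\}$ with $\ell$ affine. By Strassen's theorem, $\nu_1(\ell>0)=\nu_0(\ell<0)=1$. For an optimal triple with $Y\sim\mu$ and $Z\sim p\nu_1+(1-p)\nu_0$, we therefore have

$$E|\ell(Y)|=E|\ell(Z)|=E[\ell(Y)\operatorname{sign}\ell(Z)].$$

So $A=\{Z\in H\}$ coincides almost surely with $\{Y\in H\}$. Conditionally on $A$, we have $Y\sim\mu(\cdot\mid H)$ and $Z\sim\nu_1$, while $X$ keeps its distribution and stays independent of $Z$.

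If $Z'$ is any competitor in the conditioned problem, then $Z'1_A+Z1_{A^c}$ is independent of $X$. Hence the conditioned triple is optimal. Moreover, a second solution of the conditioned problem would give a second solution of the original one. □

Suppose that $S$ is finite and that $\emptyset\ne S'=S\cap\operatorname{conv}S'$. The other points of $S$ can be cut off successively by hyperplanes that miss $S$. Lemma A.4 thus shows that

$$\mu\text{ saturated}\ \Longrightarrow\ \mu(\cdot\mid S')\text{ saturated}.\tag{5}$$

Call a simplex $S'\subset S$ *empty* if $S'=S\cap\operatorname{conv}S'$.

In the next three lemmas, $S$ is finite and its affine hull is $\mathbb R^d$. We write $\Delta=\operatorname{conv}S$, and $\Pi$ for the Euclidean projection onto $\Delta$. Given numbers $\xi_a$, $a\in S$, the *score* of $a$ at $z$ is $\langle a,z\rangle+\xi_a$. Let $M(z)$ be the set of points with the largest score, and let $T(z)$ be its first element in a fixed ordering of $S$. The map $M$ is monotone: $\langle a-a',z-z'\rangle\ge0$ for $a\in M(z)$ and $a'\in M(z')$.

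**Lemma A.5.** (a) *Let $(X,Y,Z)$ be an optimal triple in which $Y\sim\mu$ and the distribution of $Z$ has support $\Delta$. Then there are random variables $\xi_a=\xi_a(X)$ such that $Y=T(Z)$ almost surely and, for each $z\in\mathbb R^d$,*

$$M(z)=\{T(z)\}\ \text{almost surely},\qquad ET(z)=\Pi z.\tag{6}$$

(b) *If $\mu$ is saturated, there are random variables $\xi_a$ satisfying (6) and a point $z_0$ such that $P(T(z_0)=a)>0$ for all $a\in S$.*

*Proof.* (a) Put $\beta_{aa'}(x)=\sup\{\langle a'-a,z\rangle:(z,a)\in\Gamma_x\}\in[-\infty,\infty)$. This is a conditional essential supremum, so it is measurable in $x$. By cyclical monotonicity, the sum of the $\beta_{aa'}$ around any cycle is nonpositive. The system of inequalities $\xi_a-\xi_{a'}\ge\beta_{aa'}(x)$ is therefore solvable, and we take its solution of least norm. Then $Y\in M(Z)$ almost surely.

Let $\phi(z)$ be the largest score at $z$, and put $\Phi(z)=E[\phi(z)-\phi(0)]$. The function $\Phi$ is convex, and all its subgradients lie in $\Delta$. Condition the inequality $\phi(z')\ge\phi(Z)+\langle Y,z'-Z\rangle$ on $Z$, after subtracting $\phi(0)$ from both sides. This gives $z\in\partial\Phi(z)$ for almost every value $z$ of $Z$, and hence for all $z\in\Delta$ by continuity.

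Now let $z\in\mathbb R^d$ and $p\in\partial\Phi(z)$. Monotonicity of $\partial\Phi$ gives $\langle z-w,p-w\rangle\ge0$ for all $w\in\Delta$. Take $w=p+t(v-p)$ with $v\in\Delta$ and let $t\downarrow0$. We obtain $\langle z-p,v-p\rangle\le0$, so $p=\Pi z$. Thus $\Phi$ is differentiable with gradient $\Pi$.

The derivative of $\Phi$ at $z$ in the direction $v$ equals $E\max_{a\in M(z)}\langle a,v\rangle$. Comparing the directions $v$ and $-v$ proves (6). Since $Z$ is independent of $X$, the set $M(Z)$ is almost surely a singleton, and $Y=T(Z)$.

(b) Take any distribution $\omega$ with support $\Delta$. A triangulation of $\Delta$ provides a distribution $\omega'$ on $S$ with $\omega\le_{\rm cx}\omega'$. For $0<\eta<\min_{a\in S}\mu\{a\}$, let $z_0$ be the center of mass of $\mu-\eta\omega'$. Then

$$\nu=\eta\omega+(1-\eta)\delta_{z_0}\le_{\rm cx}\mu.\tag{7}$$

Apply (a) to an optimal triple with $Z\sim\nu$. It gives $\mu\{a\}\le\eta+P(T(z_0)=a)$. □

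By (6), if $z$ lies in a face of $\Delta$, then $T(z)$ lies in that face almost surely.

**Lemma A.6.** *If $\mu$ is saturated and $S$ is a simplex, then $S$ is a Brownian simplex and has no obtuse dihedral angle.*

*Proof.* Let $S=\{a_1,\dots,a_n\}$, with barycentric coordinates $\lambda_i$. Put $L_{ij}=\langle\nabla\lambda_i,\nabla\lambda_j\rangle$, and $c_{ij}=-L_{ij}$ for $i\ne j$. Fix $i$ and use the coordinates $v_j=\langle a_j-a_i,z\rangle$, $j\ne i$. Then $z=\sum_{j\ne i}v_j\nabla\lambda_j$, and so $\lambda_i(z)=\lambda_i(0)-\sum_{j\ne i}c_{ij}v_j$. With $\theta_j=\xi_i-\xi_j$, relation (6) gives

$$P(\theta_j\ge v_j\text{ for all }j\ne i)=\lambda_i(\Pi z).\tag{8}$$

The left side is nonincreasing in $v_j$, and the right side equals $\lambda_i(z)$ on $\Delta$. Hence $c_{ij}\ge0$, which says that no dihedral angle is obtuse.

Near a relative interior point of the facet $\{\lambda_i=0\}$, the right side of (8) equals $\lambda_i(z)_+$. Suppose that $c_{ij}>0$ for all $j$ in a set $J$ of three indices. For small $\eta>0$, choose $z$ near this point with $\lambda_i(z)=2\eta$. Consider the event that $\theta_j\ge v_j$ for all $j\neq i$ and $\theta_j<v_j+\eta/c_{ij}$ for all $j\in J$. By inclusion and exclusion, its probability is

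$$\sum_{I\subset J}(-1)^{|I|}(2-|I|)_+\,\eta=-\eta,$$

which is impossible. So the graph with edges $\{i,j\}$, $c_{ij}>0$, has maximal degree at most two.

The matrix $L$ has zero row sums and rank $n-1$. It is therefore the Laplacian of this graph with conductances $c_{ij}$, and the graph is connected. Hence the graph is a path or a cycle. For fixed $i,j$, put $w_k=\langle a_k,a_i-a_j\rangle$. Then $\sum_kw_k\nabla\lambda_k=a_i-a_j$, and so $Lw=e_i-e_j$. The effective resistance between $i$ and $j$ is thus $w_i-w_j=|a_i-a_j|^2$. Number the vertices along the graph and put $t_{i+1}-t_i=1/c_{i,i+1}$. The series and parallel laws give (2), with $\kappa=0$ for a path and with $1/\kappa$ equal to the sum of all edge resistances for a cycle. □

**Lemma A.7.** *Let $b=-\beta e_1$, $m=0$, $c=\gamma e_1$, $a=he_2$ and $a'=he_2+ke_3$, where $\beta,\gamma,h,k>0$. Then $\mu$ is not saturated in either of the following cases:*

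(i) *$S=\{b,m,c,a\}$ and $h^2<\beta\gamma$;*

(ii) *$S=\{b,m,c,a,a'\}$.*

*Proof.* Suppose that $\mu$ is saturated, and take $\xi$ and $z_0$ from Lemma A.5(b). We show that

$$\xi_m\ge\max(\xi_b,\xi_c)\quad\text{almost surely}.\tag{9}$$

Then $b$ is never the unique maximizer where $z_1\ge0$, and $c$ is never the unique maximizer where $z_1\le0$. This contradicts the choice of $z_0$. Let $D$ be the relative interior of $\operatorname{conv}\{b,c,a\}$.

(i) Almost surely, $M(a)=\{a\}$, $M(c)=\{c\}$, and $T\in\{a,c\}$ on a countable dense subset of $[c,a]$. So there is a random point $s\in(c,a)$ with $a,c\in M(s)$. Let

$$G=\{z\in D:\langle b-a,z-a\rangle<0\}.$$

Since $\langle b-a,c-a\rangle=h^2-\beta\gamma<0$, the set $G$ contains all points of $D$ near $s$. Monotonicity of $M$, together with $a\in M(a)$, shows that $b\notin M(z)$ for $z\in G\cup\{s\}$. Hence $P(T(z)=c)=z_1/\gamma$ on $G$, by (6).

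Let $z$ and $z'=z+te_2$ belong to $G$, with $t>0$. Passing from $z$ to $z'$ raises only the score of $a$, so $\{T(z')=c\}\subset\{T(z)=c\}$. The two events have the same probability. Almost surely, they therefore agree for all such pairs with rational coordinates.

If $M(s)=\{a,c\}$, then near $s$ the sets $\{T=c\}$ and $\{T=a\}$ are separated by the line through $s$ orthogonal to $a-c$. This line enters $G$ and is not vertical. It produces a rational pair with $T(z)=c$ and $T(z')=a$, which has just been excluded. So $m\in M(s)$, and $\xi_m=\xi_c+\gamma s_1\ge\xi_c$. The same argument applies to $b$.

(ii) Put $\zeta=h(\xi_a-\xi_{a'})/k^2$. Applying (6) along the edge $[a,a']$ shows that $\zeta$ is uniform on $(0,h)$.

For $z\in D$, the point $z'=z+(kz_2/h)e_3$ lies in the face $\operatorname{conv}\{b,c,a'\}$, so $T(z')\ne a$ almost surely. Only the score of $a'$ differs between $z$ and $z'$. Hence $T(z)=a$ implies $T(z')=a'$, and then $\zeta<z_2$, up to null sets. The events $\{T(z)=a\}$ and $\{\zeta<z_2\}$ both have probability $z_2/h$, so they agree almost surely.

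Thus, at the rational points of $D$, we have $T=a$ above height $\zeta$ and $T\in\{b,m,c\}$ below it. By continuity, along the chord $D\cap\{z_2=\zeta\}$ the largest of the scores of $b,m,c$ equals the score of $a$, which is constant there. The scores of $b$ and $c$ are nonconstant affine functions on the chord, so the score of $m$ is largest throughout. Evaluating at $z_1=0$ gives (9). □

*Proof of necessity in Theorem 3.1.* Let $\mu$ be saturated, and suppose that the affine hull of $S$ is $\mathbb R^d$ with $d\ge2$. By Lemma A.3, $S$ is finite. By (5), Lemma A.6 applies to every empty simplex in $S$.

*Step 1: $S$ contains no obtuse triangle.* Otherwise choose one of least area, with vertices $b,a,c$ and its obtuse angle at $a$. By Lemma A.6 it is not empty. Let $m$ be any further point of $S$ in its convex hull. If $m\notin[b,c]$, then $b,m,c$ is a smaller obtuse triangle. So $m\in(b,c)$. Neither $b,m,a$ nor $c,m,a$ is obtuse, so $m$ is the foot of the altitude from $a$. The convex hull therefore contains exactly four points of $S$, and (5) contradicts Lemma A.7(i).

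Step 1 has the following consequence. If $b,m,c\in S$ and $m\in(b,c)$, then every point of $S$ off their line lies in the hyperplane through $m$ orthogonal to that line. In particular, the line contains no fourth point of $S$.

*Step 2: the case $d=2$.* Suppose first that no three points of $S$ are collinear. Four such points without an obtuse angle form a convex quadrilateral with four right angles. Three vertices of a rectangle determine the fourth, so $S$ is a non-obtuse triangle or a rectangle.

Suppose next that $m\in(b,c)$ for some $b,m,c\in S$. The other points lie on the perpendicular through $m$. There is at most one on each side, since two on the same side would form an obtuse triangle with $b$. One such point gives case 4. Two give a rectangle with perpendicular diagonals, which is case 5.

*Step 3: if $d\ge3$, no three points of $S$ are collinear.* Suppose that $m\in(b,c)$ with $b,m,c\in S$. Then $S\setminus\{b,c\}$ lies in the orthogonal hyperplane through $m$ and is not collinear. Among its triangles with vertex $m$, choose one of least area, say $m,a,a'$. It is empty, so

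$$S\cap\operatorname{conv}\{b,c,a,a'\}=\{b,m,c,a,a'\}.$$

The simplex $\{b,m,a,a'\}$ is empty and hence Brownian. Its triangles $b,m,a$ and $b,m,a'$ have right angles at $m$. Thus $\kappa=0$, and the time order is $b,m,a,a'$, up to reversal and an exchange of $a$ and $a'$. It follows that $a'-a$ is orthogonal to $a-m$. Now (5) contradicts Lemma A.7(ii).

*Step 4: if $d\ge3$, then $S$ is a simplex.* By Steps 1 and 3, $\langle b-a,c-a\rangle\ge0$ for all $a,b,c\in S$. A nonempty family of nonzero vectors with nonnegative inner products has no vanishing combination with positive coefficients. So no point of $S$ is a convex combination of the others, and every simplex in $S$ is empty.

Suppose that $S$ is not a simplex. Choose $d+2$ of its points with affine hull $\mathbb R^d$. They satisfy an affine dependence $\sum_i\alpha_ia_i=0$, $\sum_i\alpha_i=0$, which is unique up to a factor. Assume that $\alpha_1,\alpha_2,\alpha_3>0$. Let $F$ be the affine hull of the other $d-1$ points, and let $\bar a_i$ be $a_i$ minus its projection onto $F$. Omitting any one of $a_1,a_2,a_3$ leaves a simplex, and the angle between the two remaining vectors $\bar a_i$ is one of its dihedral angles. By Lemma A.6, the three nonzero vectors $\bar a_i$ have nonnegative inner products. This contradicts $\sum_{i\le3}\alpha_i\bar a_i=0$.

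Hence there are at most two coefficients of each sign, and $S$ contains four coplanar points. As in Step 2, they form a rectangle. Take $p\in S$ outside its plane. Together with any three vertices of the rectangle, $p$ forms a Brownian simplex, and the right angle forces $\kappa=0$. By (3), in such a simplex the projection of one vertex onto the plane of the other three lies on the polygonal line joining those three in time order. So the projection of $p$ lies in each of the four unions of two adjacent sides of the rectangle. These unions have no common point, a contradiction.

Thus $S$ is a simplex, and Lemma A.6 completes the proof. □

### A.5. Proof of the results in Section 4

*Proof of Theorem 4.1.* One direction is Proposition 2. Conversely, suppose that $\mathcal I_1(\mu)=\mathcal C(\mu)$ and that $S$ is not collinear. Then $S$ is finite by Lemma A.3. Restricting to an empty triangle by Lemma A.4, we may assume that $S=\{a_1,a_2,a_3\}\subset\mathbb R^2$.

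Fix $z\in\operatorname{int}\Delta$ and put $w_j=\varepsilon\nabla\lambda_j$, with $\varepsilon>0$ so small that the six points $z\pm w_j$ lie in $\Delta$. Note that $w_1+w_2+w_3=0$. Take $\nu$ as in (7), where $\omega$ has atoms at the three points $z+w_j$. Consider any optimal triple with $Y\sim\mu$ and $Z\sim\nu$, and let $T$ be given by Lemma A.5(a).

At each fixed point $y$, the indicator $I(y)=1\{T(y)=a_1\}$ almost surely equals $1\{\theta_2\ge v_2\}1\{\theta_3\ge v_3\}$, where $v_2,v_3$ are the coordinates of $y$ used in (8). Therefore

$$N(y)=I(y)-I(y+w_2)-I(y+w_3)+I(y+w_2+w_3)\ge0.$$

For $y=z$ and $y=z+w_1$ we have $EN(y)=0$, because $EI=\lambda_1$ is affine on $\Delta$. Hence, almost surely,

$$\sum_jI(z+w_j)-\sum_jI(z-w_j)=N(z+w_1)-N(z)=0.$$

The same holds for $a_2$ and $a_3$. For small $t>0$, the distribution

$$\nu'=\nu+t\sum_j(\delta_{z-w_j}-\delta_{z+w_j})\neq\nu$$

thus has the same image under $T$ as $\nu$, almost surely. If $Z'\sim\nu'$ is independent of $X$, then $(X,T(Z'))$ has the same distribution as $(X,Y)$. By Lemma A.1, $\nu'$ also solves (1). So $\nu\notin\mathcal I_1(\mu)$, a contradiction. □

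*Proof of Theorem 4.2.* Let $\nu_k\in\mathcal I(\mu)$ converge to $\nu$, and let $P_k$ be the laws of the corresponding random measures $\mu_X$. They all have mean measure $\mu$. A subset of $\mathcal P_2(\mathcal P_2(\mathbb R^d))$ is relatively compact if its mean measures are relatively compact in $\mathcal P_2(\mathbb R^d)$ (Backhoff-Veraguas, Beiglböck and Pammer, 2019, Lemma 2.4). So a subsequence converges to some $P$, again with mean measure $\mu$. The objective in (1) is the squared Wasserstein distance between the law of $\mu_X$ and $\delta_\omega$, and is jointly continuous in these arguments. Therefore $\nu$ solves (1) when $\mu_X\sim P$, and $\mathcal I(\mu)$ is closed.

Now let $\nu\in\mathcal C(\mu)$. By Strassen's theorem there are $Z\sim\nu$ and $Y\sim\mu$ with $E(Y\mid Z)=Z$. Since $\mu$ has no atoms, Fubini's theorem shows that almost all its one-dimensional projections have none. We can thus choose open half-spaces $H_k$ with $\mu(\partial H_k)=0$ and $0<p_k=\mu(H_k)\to0$.

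By Lemma A.3, there is $\nu_{1k}\le_{\rm cx}\mu(\cdot\mid H_k)$ that does not belong to $\mathcal I(\mu(\cdot\mid H_k))$. Let $\nu_{0k}$ be the conditional distribution, given $Y\notin H_k$, of

$$Z_k=\frac{E(Y1\{Y\notin H_k\}\mid Z)}{P(Y\notin H_k\mid Z)},$$

with the convention $0/0=0$. Then $\nu_{0k}\le_{\rm cx}\mu(\cdot\mid H_k^c)$. Lemma A.4 shows that $p_k\nu_{1k}+(1-p_k)\nu_{0k}$ belongs to $\mathcal C(\mu)\setminus\mathcal I(\mu)$. These distributions converge weakly to $\nu$, because $Z_k\to Z$ in probability. Second moments are uniformly integrable on $\mathcal C(\mu)$, so they also converge in $d_{\mathcal W}$. □

*Proof of Theorem 4.3.* Put $\varepsilon^2=1/(d+1)$. Let $G\sim\mu$ be independent of $Z$, and let $\mu'$ be the distribution of $\varepsilon Z+(1-\varepsilon^2)^{1/2}G$. We claim that

$$\mu'\le(1-\varepsilon^2)^{-d/2}\mu\le e^{1/2}\mu.\tag{10}$$

The claim is invariant under invertible linear maps, so we may take $\mu$ standard normal. For every $y$,

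$$-\frac{|y-\varepsilon Z|^2}{2(1-\varepsilon^2)}\le-\langle y,y-\varepsilon Z\rangle+\frac{1-\varepsilon^2}{2}|y|^2 .$$

Convex order gives $Ee^{\varepsilon\langle y,Z\rangle}\le e^{\varepsilon^2|y|^2/2}$. Hence the density of $\mu'$ at $y$ is at most $\{2\pi(1-\varepsilon^2)\}^{-d/2}e^{-|y|^2/2}$, which proves (10).

Let $\theta=\rho/\varepsilon\le e^{-1/2}$, and define $X=(A,W)$ independently of $Z$ as follows. With probability $\theta$, take $A=\varepsilon$ and $W=(1-\varepsilon^2)^{1/2}G$. Otherwise take $A=0$ and $W\sim(\mu-\theta\mu')/(1-\theta)$. Then $Y=AZ+W\sim\mu$. Also $EA=\rho$ and $EW=0$, since $Y$ and $Z$ are centered. The maps $T_X(z)=Az/\rho+W$ satisfy the conditions of Lemma A.1 on $\mathbb R^d$, and $Y=T_X(\rho Z)$. □
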